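# Model selection for factorial Gaussian graphical models from two replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial Gaussian graphical models (fGGMs) infer dynamic networks from very few replicates by pooling information over time. The usual justifications of model selection criteria, however, require many replicates or knowledge of the temporal dependence. In this paper, we fit the model with weights $1+\varepsilon$ and $1-\varepsilon$ on two replicates, and we score it with weights $1-1/\varepsilon$ and $1+1/\varepsilon$. The replicates are centred Gaussian with covariance eigenvalues bounded away from zero and infinity. They need not be stationary or follow the model.

For an arbitrary penalty, we prove that the score estimates the Kullback–Leibler loss up to a common additive term, with an error that is small relative to the loss plus the number of fitted parameters. This holds for at least polylogarithmically many genes and for well-conditioned fits whose degree is below the total number of time points by a polylogarithmic factor. For the $\ell_1$ penalty and a grid of polylogarithmic size, the selected full-data estimator attains $1+o(1)$ times the smallest loss among such fits. The comparison extends to the whole grid when the best fit converges at a polylogarithmic rate to a well-conditioned target. Conversely, no method has this property with one replicate. No criterion based only on the pooled covariance, such as AIC or BIC, has it with any fixed number of replicates.

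## 1 Introduction

Time-course expression experiments measure many genes at many times, but they are seldom repeated more than two or three times. The factorial Gaussian graphical model of Wit and Abbruzzo (2015) makes network inference possible in this setting by tying entries of the concentration matrix together across time. Vinciotti et al. (2016) studied its $\ell_1$-penalized estimator, the structured graphical lasso (sglasso), and applied it to two replicate cultures of *Neisseria meningitidis*. They identified the choice of the tuning parameter from so few observations as a main difficulty, and they compared several criteria by simulation. This leaves open whether any criterion can choose the tuning parameter optimally when the number of replicates stays bounded.

Existing theory lets the number of independent observations grow. This applies to the extended BIC of Foygel and Drton (2010), to the convergence rates for cross-validated estimators of Liu and Luo (2015), and to the analysis by Lyu et al. (2026) of approximate cross-validation, a close relative of the KLCV criterion of Vujačić et al. (2015). With two replicates, cross-validation evaluates an estimator built from half of the data. Holding out blocks of time points, as in Shu and Nan (2019), relies on distant times being nearly independent. Nor can a replicate be divided by randomization: a single multivariate Gaussian with unknown covariance has no non-trivial decomposition into independent pieces (Dharamshi et al., 2024).

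In this paper, we show that, for the purpose of validating penalized likelihood estimators, two replicates can nevertheless be split so that almost all the information is used for fitting. The validation likelihood then gives one replicate a negative weight.

The weights are motivated by the fission of a Gaussian mean with known covariance (Rasines and Young, 2023; Oliveira et al., 2024; Leiner et al., 2025), which Perry et al. (2026) extended to approximately normal scores with an estimated covariance. Contrasts of replicates serve as artificial noise in Devanarayan and Stefanski (2002), and reweighted criteria underlie the resampling penalties of Arlot (2009). In our setting the score is not Gaussian, its covariance is unknown, and its dimension may exceed the number of measurements. We therefore compare optimal values of the penalized likelihood directly. To our knowledge, this gives the first loss efficiency theorem for a penalized graphical model with a bounded number of replicates.

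In Section 2, we describe the model, the criterion and the class of admissible fits. In Section 3, we prove that the criterion is accurate for admissible fits under any penalty, and that it is efficient among admissible sglasso fits. In Section 4, we prove that replication is necessary, and that the sufficient statistic of the model is not enough for tuning it. All results concern Gaussian data with bounded spectrum. The lemmas are proved in the Appendix.

## 2 Dynamic network model

### 2.1 Factorial Gaussian graphical model with unit effects

We observe $p$ genes at $T$ time points in $N$ independent replicates. Let $K=pT$ and $n=NT$. The replicates $Y_1,\dots,Y_N$ have distribution $\mathcal N_K(0,\Sigma)$, and the only assumption on $\Sigma$ is that, for some $\kappa\ge2$,
$$
\kappa^{-1}I\preceq\Sigma\preceq\kappa I. \tag{1}
$$
An unknown common mean can be removed by taking $N-1$ orthonormal contrasts, at the cost of one replicate.

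The working model is the fGGM with unit effects up to a fixed lag $H\le T/2$. Its concentration matrices lie in the space $\mathcal M$ of symmetric matrices whose $p\times p$ block at position $(t,t+h)$ depends only on $h$ and vanishes for $h>H$. The simulations and the application of Vinciotti et al. (2016) use $H=1$. The case $T=1$, $H=0$ is the ordinary Gaussian graphical model. Each $\Theta\in\mathcal M$ can be written as
$$
\Theta=\sum_{m=1}^M\theta_mT_m ,
$$
where the $T_m$ are symmetric zero-one matrices with disjoint supports and $M\le K^2$. The matrix $T_m$ has $w_m\in[T,2T]$ ones, at most two in each row. We write $s(\Theta)$ for the number of non-zero $\theta_m$. Note that $s(\Theta)\ge p$ when $\Theta\succ0$.

We do not assume that $\Sigma^{-1}\in\mathcal M$. Let
$$
b(\Theta)=\frac N2\{\operatorname{tr}(\Sigma\Theta)-\log\det\Theta\},\qquad L(\Theta)=b(\Theta)-b(\Theta^\star),
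$$
where $\Theta^\star$ minimizes $b$ over the positive definite elements of $\mathcal M$. Thus $L$ is the Kullback–Leibler loss for the whole sample, in excess of the smallest loss available in the model.

### 2.2 Penalized estimators and signed validation

For $a\in\mathbb R^N$, define the weighted log-likelihood
$$
\ell_a(\Theta)=\frac12\sum_{i=1}^Na_i\{\log\det\Theta-Y_i^\top\Theta Y_i\}.
$$
Let $N\ge2$ and $0<\varepsilon\le1/2$. Fix a contrast $v$ with $\sum v_i=0$, $\sum v_i^2=N$ and $|v_i|\le2$. For two replicates, $v=(1,-1)$.

Let $P_\rho:\mathcal M\to[0,\infty]$ be non-random penalties, indexed by a grid $\mathcal G$ of $G$ values. The sglasso corresponds to $P_\rho(\Theta)=\rho\sum_mw_m|\theta_m|$. Maximizing globally over positive definite $\Theta\in\mathcal M$, we define the full-data fit and the training fit,
$$
\widehat\Theta_\rho\in\operatorname{argmax}\{\ell_1-P_\rho\},\qquad 
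\widetilde\Theta_\rho\in\operatorname{argmax}\{\ell_{1+\varepsilon v}-P_\rho\}.
$$
The *signed validation* criterion is
$$
SV(\rho)=-\ell_{1-v/\varepsilon}(\widetilde\Theta_\rho). \tag{2}
$$
The training weights are non-negative, so $\widetilde\Theta_\rho$ is computed by applying an existing solver to a reweighted covariance matrix. Both weight vectors sum to $N$, and they are orthogonal.

Fix $d\ge1$. We call $\Theta\in\mathcal M$ *admissible* if

i. its eigenvalues lie in $[1/\kappa,\kappa]$;

ii. each of its rows has at most $d$ entries of absolute value at least $\sqrt d/n$.

Both conditions can be checked on the fitted matrix. Condition (ii) holds if each row has at most $d$ non-zero entries. It also holds if the absolute row sums are at most $d^{3/2}/n$, or if $\Theta$ is within $d/(2n)$ in operator norm of a matrix with at most $d/2$ non-zero entries per row.

Our bounds are expressed through
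$$
\Lambda=\log(3NKG),\qquad \eta=\Big(\frac{\Lambda^5d}{n}\Big)^{1/2},\qquad \delta=\Big(\eta^2+\frac1p\Big)^{1/4},
$$
and we assume throughout that $\delta\le1$. Note that $\delta$ can be small when $N=2$ and $p$ is much larger than $n$. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and $H$.

## 3 Model selection from two replicates

### 3.1 Accuracy of signed validation

We first fix the notation used in the proofs. We write $\|\cdot\|$ for the Euclidean or operator norm, and we let $U(x)=\sum_mx_mT_m/\sqrt{w_m}$. Summing the norms of the $2H+1$ block diagonals gives
$$
\|U(x)\|_F=\|x\|,\qquad \|U(x)\|\le C\|x\|/\sqrt T. \tag{3}
$$
The *degree* of $x$ is the largest number of non-zero entries in a row of $U(x)$. We identify $\Theta$ with the vector $\beta\in\mathbb R^M$ for which $\Theta=\sqrt{2/N}\,U(\beta)$.

Let $\mathcal B$ be the compact convex set of vectors satisfying condition (i), and let $\beta^\dagger$ minimize $b$ over $\mathcal B$. The Hessian of $b$ is the quadratic form $x\mapsto\operatorname{tr}\{(\Theta^{-1}U(x))^2\}$, whose eigenvalues lie in $[\kappa^{-2},\kappa^2]$ on $\mathcal B$. We have
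$$
\|\beta-\beta^\dagger\|^2\le2\kappa^2L(\beta),\qquad\|\nabla b(\beta)\|^2\le CL(\beta)\qquad(\beta\in\mathcal B). \tag{4}
$$
The first inequality follows from strong convexity. For the second, the matrix corresponding to $g=\nabla b(\beta)$ is the orthogonal projection of $\Sigma-\Theta^{-1}$ on $\mathcal M$. This projection averages along block diagonals, so the resulting matrix has norm at most $(2H+1)\kappa$. With $c=1/\{4\kappa^2(2H+1)\}$, the eigenvalues therefore stay above $1/(2\kappa)$ on the segment from $\beta$ to $\beta-cg$. Hence $b(\Theta^\star)\le b(\beta-cg)\le b(\beta)-c\|g\|^2/2$.

Write $Y_i=\Sigma^{1/2}z_i$, and stack the $z_i$ into a standard Gaussian vector $z$. For weights with $|a_i|\le5$, define a block diagonal matrix $A(x)$ and a random vector $\xi^a$ by
$$
A(x)=\frac1{\sqrt N}\bigoplus_{i=1}^Na_i\Sigma^{1/2}U(x)\Sigma^{1/2},\qquad
\langle\xi^a,x\rangle=\frac{\operatorname{tr}A(x)-z^\top A(x)z}{\sqrt2}.
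$$
The vector $\xi^a$ is linear in $a$. If $\sum a_i=N$, then
$$
\ell_a(\beta)=\langle\xi^a,\beta\rangle-b(\beta). \tag{5}
$$
Moreover, $\xi^a$ has mean zero and covariance $\sigma_a^2V$, where
$$
\sigma_a^2=\frac1N\sum_ia_i^2,\qquad x^\top Vx=\operatorname{tr}\{(\Sigma U(x))^2\},\qquad \kappa^{-2}I\preceq V\preceq\kappa^2I .
$$
By (3), $\|A(x)\|_F\le C\|x\|$ and $\|A(x)\|\le C\|x\|/\sqrt n$. Since $\Lambda\le n$, Bernstein's inequality for Gaussian quadratic forms gives, for each fixed $x$,
$$
\Pr\{|\langle\xi^a,x\rangle|>Cu\sqrt\Lambda\,\|x\|\}\le e^{-10\Lambda u}\qquad(u\ge1). \tag{6}
$$

The next lemma states that an optimal value over vectors of small degree depends on the weights essentially only through $\sigma_a$.

**Lemma 1.** *Let $\mathcal C$ be a finite set of vectors of degree at most $d$, with diameter at most $r$. Let $x^\circ\in\mathcal C$, let $f:\mathcal C\to\mathbb R$ be arbitrary, and put*
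$$
F(y)=\max_{x\in\mathcal C}\{\langle y,x-x^\circ\rangle-f(x)\}.
$$
*Let $\gamma\sim\mathcal N(0,V)$. If $|a_i|\le5$ and $\sigma_a\ge1$, then with probability at least $1-e^{-10\Lambda}$,*
$$
|F(\xi^a)-EF(\sigma_a\gamma)|\le Cr\big\{\eta\sqrt{\log|\mathcal C|}+\sqrt\Lambda\big\}.
$$

**Theorem 1.** *Assume (1) and $N\ge2$, and let the penalties be arbitrary. There is a random variable $\zeta$, not depending on $\rho$, such that with probability at least $1-C/K$ every admissible training fit satisfies*
$$
\big|SV(\rho)-\zeta-L(\widetilde\Theta_\rho)\big|\le C\,\frac{\delta\sqrt\Lambda}{\varepsilon}\,\big\{L(\widetilde\Theta_\rho)+s(\widetilde\Theta_\rho)\big\}.
$$

*Proof.* Let $\xi=\xi^{1+\varepsilon v}$, $\chi=\xi^{\varepsilon-v}$ and $\zeta=b(\Theta^\star)-\langle\chi,\beta^\dagger\rangle/\varepsilon$. By (5),
$$
SV(\rho)-\zeta-L(\tilde\beta_\rho)=-\langle\chi,\tilde\beta_\rho-\beta^\dagger\rangle/\varepsilon . \tag{7}
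$$
We bound the right-hand side by showing that the optimal training value is almost flat in the direction $\chi$.

Fix $\rho$ and $k\in\{p,2p,4p,\dots\}$. Let $\mathcal D$ be the non-random set of admissible $\beta$ with $P_\rho(\beta)<\infty$ and $L(\beta)+s(\beta)\le k$, and suppose that it is not empty. On $\mathcal B$ we have $L+s\le CNK^2$, so only $C\Lambda$ values of $k$ are needed.

Let $[\beta]$ be obtained by rounding each coordinate of $\beta$ towards zero to a multiple of $\omega=\sqrt{d/n}$. If $|\beta_m|\ge\omega$, then $|\theta_m|\ge\sqrt d/n$. For $\beta\in\mathcal D$, the vector $[\beta]$ therefore has degree at most $d$. By (4) it also satisfies
$$
\|\beta-[\beta]\|_1\le\omega k,\qquad\|[\beta]-\beta^\dagger\|\le C\sqrt k .
$$
Thus $\mathcal C=\{[\beta]:\beta\in\mathcal D\}$ has diameter at most $C\sqrt k$. Its elements have at most $k$ non-zero coordinates, each with at most $C\sqrt k/\omega$ possible values. Hence $\log|\mathcal C|\le Ck\Lambda$.

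Fix $x^\circ\in\mathcal C$ and define
$$
J(y)=\sup_{\beta\in\mathcal D}\{\langle y,\beta-x^\circ\rangle-b(\beta)-P_\rho(\beta)\}.
$$
Let $F$ be the function in Lemma 1 with $f(x)=\inf\{b(\beta)+P_\rho(\beta):\beta\in\mathcal D,\ [\beta]=x\}$. Then $|J(y)-F(y)|\le\omega k\|y\|_\infty$.

The vectors $1+\varepsilon v$ and $\varepsilon-v$ are orthogonal and have the same length. Consequently, the three weight vectors
$$
1+\varepsilon v+\delta(\varepsilon-v),\qquad 1+\varepsilon v-\delta(\varepsilon-v),\qquad\sqrt{1+\delta^2}\,(1+\varepsilon v)
$$
all have $\sigma_a^2=(1+\varepsilon^2)(1+\delta^2)$, and their entries are bounded by $5$. We work on the event where the conclusion of Lemma 1 holds for all three, and where
$$
\|\xi\|_\infty+\|\chi\|_\infty\le C\sqrt\Lambda,\qquad|\langle\chi,x^\circ-\beta^\dagger\rangle|\le C\sqrt{\Lambda k}. \tag{8}
$$
By (6) and a union bound, this event occurs simultaneously for all $\rho$ and $k$ with probability at least $1-C/K$.

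The Gaussian expectation in Lemma 1 is the same for the three weight vectors. Since $\eta$, $\omega$ and $k^{-1/2}$ are all at most $\delta^2$, we obtain
$$
J(\xi\pm\delta\chi)\le J\big(\sqrt{1+\delta^2}\,\xi\big)+C\delta^2\sqrt\Lambda\,k .
$$
For $\beta\in\mathcal D$ we have $\|\beta-x^\circ\|_1\le\sqrt{2k}\,\|\beta-x^\circ\|\le Ck$. Replacing $\sqrt{1+\delta^2}\,\xi$ by $\xi$ thus changes $J$ by at most $C\delta^2\sqrt\Lambda\,k$, and so
$$
J(\xi\pm\delta\chi)\le J(\xi)+C\delta^2\sqrt\Lambda\,k. \tag{9}
$$
If $\tilde\beta_\rho\in\mathcal D$, then it attains $J(\xi)$. Therefore
$$
J(\xi\pm\delta\chi)\ge J(\xi)\pm\delta\langle\chi,\tilde\beta_\rho-x^\circ\rangle .
$$
Together with (8) and (9), this gives $|\langle\chi,\tilde\beta_\rho-\beta^\dagger\rangle|\le C\delta\sqrt\Lambda\,k$. An admissible fit belongs to $\mathcal D$ for some $k\le2\{L(\tilde\beta_\rho)+s(\tilde\beta_\rho)\}$, and the result follows from (7). □

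The proof does not use convexity of the penalty. Theorem 1 therefore covers best subset selection, global maximizers under concave penalties, and additional zero or equality constraints. It also yields an oracle inequality. Suppose that $C\delta\sqrt\Lambda/\varepsilon\le\alpha<1$, and that we minimize $SV(\rho)+\alpha s(\widetilde\Theta_\rho)$ over the admissible training fits. On the event of the theorem, the selected training fit has loss at most the minimum of $\{(1+\alpha)L+2\alpha s\}/(1-\alpha)$ over those fits.

### 3.2 Asymptotic efficiency for the sglasso

For the sglasso we can remove the term $s$ and pass from the training fit to the full-data fit. Both steps rest on the fact that a lasso fit is unlikely to have many non-zero parameters and a small loss at the same time.

Let $\psi$ be a smooth function on $\mathbb R$ that equals $-\log$ on $[1/\kappa,\kappa]$ and satisfies $1/(2\kappa^2)\le\psi''\le2\kappa^2$. Define
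$$
\bar b(\beta)=\frac N2\{\operatorname{tr}(\Sigma\Theta)+\operatorname{tr}\psi(\Theta)\},\qquad
\bar\beta^a_\rho=\operatorname*{argmax}_{\beta\in\mathbb R^M}\{\langle\xi^a,\beta\rangle-\bar b(\beta)-P_\rho(\beta)\}.
$$
The Hessian of $\operatorname{tr}\psi$ is given by divided differences of $\psi'$. Hence the Hessian of $\bar b$ has eigenvalues in $[1/(2\kappa^2),2\kappa^2]$ everywhere. The gradients of $b$ and $\bar b$ agree on $\mathcal B$, so a point of $\mathcal B$ solves the modified problem if and only if it solves the original one.

**Lemma 2.** *For the sglasso penalty, $a\in\{1,1+\varepsilon v\}$ and $t\ge1$,*
$$
\Pr\big\{s(\bar\beta^a_\rho)\ge p\ \text{ and }\ s(\bar\beta^a_\rho)>t\Lambda\|\bar\beta^a_\rho-\beta^\dagger\|^2\big\}\le C(t^{-1}+\Lambda\delta^2).
$$

Let $\mathcal R$ be the set of $\rho\in\mathcal G$ for which both $\widehat\Theta_\rho$ and $\widetilde\Theta_\rho$ exist and are admissible. Let $\hat\rho$ minimize $SV$ over $\mathcal R$. We give infinite loss to a fit that does not exist. The next theorem establishes asymptotic loss efficiency in the sense of Shao (1997).

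**Theorem 2.** *Consider the sglasso along any sequence of problems satisfying (1), with $\kappa$ and $H$ fixed and $N\ge2$. Suppose that*
$$
G\Lambda^2\delta^{2/3}\to0, \tag{10}
$$
*and take $\varepsilon=\delta^{1/3}$.*

*(a) For every $\alpha>0$,*
$$
\Pr\Big\{\mathcal R\ne\emptyset\ \text{ and }\ L(\widehat\Theta_{\hat\rho})>(1+\alpha)\min_{\rho\in\mathcal R}L(\widehat\Theta_\rho)\Big\}\to0 .
$$

*(b) Suppose also that the eigenvalues of $\Theta^\star$ lie in $[2/\kappa,\kappa/2]$, and that $\min_{\rho\in\mathcal G}L(\widehat\Theta_\rho)\le\varepsilon^2d$ with probability tending to one. Then $\Pr(\mathcal R\neq\emptyset)\to1$, and in probability*
$$
\frac{L(\widehat\Theta_{\hat\rho})}{\min_{\rho\in\mathcal G}L(\widehat\Theta_\rho)}\to1 .
$$

*Proof.* By (10), we can choose $t$ such that $G/t\to0$ and $\tau=t\Lambda^2\varepsilon^2\to0$. With probability tending to one, the conclusion of Theorem 1 holds, $\|\xi^v\|_\infty\le C\sqrt\Lambda$, and none of the $2G$ events in Lemma 2 occurs. We work on this event.

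Take any $\rho$ whose full-data fit $\hat\beta$ belongs to $\mathcal B$, so that $\hat\beta=\bar\beta^1_\rho$. Put $\beta'=\bar\beta^{1+\varepsilon v}_\rho$ and $s=\max\{s(\hat\beta),s(\beta')\}\ge p$. Strong convexity gives
$$
\|\beta'-\hat\beta\|^2\le2\kappa^2\varepsilon\langle\xi^v,\beta'-\hat\beta\rangle\le C\varepsilon\sqrt{\Lambda s}\,\|\beta'-\hat\beta\| .
$$
We apply Lemma 2 to the vector that attains $s$. By (4), this yields $s\le Ct\Lambda\{L(\hat\beta)+\varepsilon^2\Lambda s\}$. As $\tau\to0$, we conclude that
$$
s\le Ct\Lambda L(\hat\beta),\qquad\|\beta'-\hat\beta\|^2\le C\tau L(\hat\beta). \tag{11}
$$

If $\rho\in\mathcal R$, then $\beta'=\tilde\beta_\rho$. A Taylor expansion on $\mathcal B$, together with (4) and (11), gives
$$
|L(\tilde\beta_\rho)-L(\hat\beta)|\le C\sqrt\tau\,L(\hat\beta).
$$
Since $\delta/\varepsilon=\varepsilon^2$, the error in Theorem 1 is at most $C\tau L(\hat\beta)$. Hence
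$$
|SV(\rho)-\zeta-L(\widehat\Theta_\rho)|\le C\sqrt\tau\,L(\widehat\Theta_\rho)\qquad\text{for all }\rho\in\mathcal R,
$$
which proves (a).

Under the assumptions of (b), $\beta^\dagger$ corresponds to $\Theta^\star$. By (3), a ball of radius $c\sqrt n$ around $\beta^\dagger$ lies in $\mathcal B$. By (4) and convexity, $L$ is at least a constant multiple of $n$ outside this ball.

The best fit $\hat\beta$ has loss at most $\varepsilon^2d=o(n)$. It therefore lies in the ball, at distance $o(\sqrt n)$ from its centre. By (11) the same is true of $\beta'$, which is thus the training fit. Both matrices have at most $2s\le Ct\Lambda\varepsilon^2d\le d$ non-zero entries in each row. The best value of $\rho$ therefore belongs to $\mathcal R$, and (b) follows from (a). □

To interpret the conditions, suppose that $p\to\infty$ and that, for a fixed $g$,
$$
G\le\Lambda^g,\qquad p\ge\Lambda^{6g+13},\qquad d=n/\Lambda^{6g+18}\ge1. \tag{12}
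$$
Then (10) holds, also for $N=2$. Part (a) allows $p$ to grow faster than any power of $T$. The loss condition in part (b) holds as soon as the best loss per time point, $\min_\rho L(\widehat\Theta_\rho)/n$, is at most $\Lambda^{-7g-21}$. Neither part needs irrepresentability or a minimal signal strength. The proofs apply unchanged when the diagonal is not penalized.

## 4 The need for replication

We now take $H=0$, so that $\Theta=I_T\otimes\Theta_0$. Let $X$ be the $p\times n$ matrix of all measurements. The sufficient statistic of the model is the pooled covariance $\bar S=XX^\top/n$. AIC, BIC and the extended BIC depend on the data only through $\bar S$.

Efron (2009) observed that correlation among the rows of a data matrix can be mistaken for correlation among its columns. The following theorem uses an exact form of this confounding.

**Theorem 3.** *Fix $N\ge1$, $B\ge1$ and an integer $k\ge100B$. Let $H=0$, $T=kp^3$ and $p\to\infty$. Consider the sglasso on the grid $\mathcal G=\{0,\rho_1\}$, where $\rho_1=N\log p/(2\sqrt n)$. Let $\check\Theta$ be a positive definite, possibly randomized, estimator with values in $\mathcal M$. Suppose that either $N=1$, or $\check\Theta$ depends on the data only through $\bar S$. Then*
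$$
\liminf_{p\to\infty}\ \sup_{k^{-1}I\preceq\Sigma\preceq kI}\ \Pr{}_\Sigma\Big\{L(\check\Theta)>B\min_{\rho\in\mathcal G}L(\widehat\Theta_\rho)\Big\}\ge\frac12 .
$$

*Proof.* Let $Z$ and $Z'$ be independent $p\times n$ standard Gaussian matrices. Let $\Pi_0$ be an independent, uniformly distributed orthogonal projection of rank $T/k$ on $\mathbb R^T$. Put $\Pi=I_N\otimes\Pi_0$, $R=ZZ^\top$ and
$$
\Omega_0=kR^{-1/2}Z\Pi Z^\top R^{-1/2}.
$$
The matrix $R^{-1/2}Z$ is a uniformly distributed orthonormal frame, independent of $R$. Hence $\Omega_0$ is independent of $R$, its law is invariant under orthogonal conjugation, and $0\preceq\Omega_0\preceq kI$. Let $\Omega$ be a copy of $\Omega_0$ that is independent of everything else.

Consider the two scenarios
$$
\text{I:}\quad X=\frac{\sqrt k\,Z\Pi+Z'}{\sqrt2},\qquad\qquad\text{II:}\quad X=\frac{\Omega^{1/2}Z+Z'}{\sqrt2}.
$$
In scenario I, given $\Pi_0$, the replicates are independent with $\Sigma=\frac12(k\Pi_0+I)\otimes I_p$. There is temporal dependence but no link between genes. In scenario II, given $\Omega$, they are independent with $\Sigma=I_T\otimes\frac12(\Omega+I)$. There are links between genes but no temporal dependence. Both covariance matrices have eigenvalues in $[1/k,k]$.

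The Gram matrices of the first summands are $R^{1/2}\Omega_0R^{1/2}$ and $\Omega^{1/2}R\,\Omega^{1/2}$. Their spectra have the same law, and both are invariant in law under orthogonal conjugation. They therefore have the same law. It follows that, for an independent uniformly distributed orthogonal matrix $O$, the law of $XO$ is the same in both scenarios. So is the law of $\bar S$. If $N=1$, then $X$ and $XO$ have the same law in each scenario. In either case of the theorem, $\check\Theta$ has the same distribution under I and II.

Put $\bar\Sigma=I$ in scenario I and $\bar\Sigma=(\Omega+I)/2$ in scenario II. Then
$$
L(\Theta)=\frac n2\{\operatorname{tr}(\bar\Sigma\Theta_0)-\log\det(\bar\Sigma\Theta_0)-p\}.
$$
For a standard $p\times p$ Wishart matrix $R_j$ with $j\ge p$ degrees of freedom, Chebyshev's inequality gives
$$
\|R_j/j-I\|_F^2=\{1+o_p(1)\}\,p^2/j. \tag{13}
$$
We apply (13) to $Z\Pi Z^\top$ and to $R$. Since $p^2/n\to0$, the triangle inequality gives $\|\Omega-I\|_F=o_p(1)$ and $\sqrt n\,\|\Omega-I\|_F\ge\{\sqrt k-1-o_p(1)\}p$. In scenario II, therefore,
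$$
\sqrt n\,\|\bar\Sigma^{-1}-I\|_F\ge\tfrac12\{\sqrt k-1-o_p(1)\}\,p. \tag{14}
$$
If $L(\Theta)\le Bp^2=o(n)$, then all eigenvalues of $\bar\Sigma\Theta_0$ tend to one. Uniformly over such $\Theta$,
$$
L(\Theta)=\{1+o_p(1)\}\,\frac n4\,\|\Theta_0-\bar\Sigma^{-1}\|_F^2. \tag{15}
$$

In scenario II, the fit at $\rho=0$ is $\bar S^{-1}$, and its loss is $\{1/4+o_p(1)\}p^2$ by (13). In scenario I, the entries of $\bar S-I$ are uniformly $O_p(\sqrt{\log p/n})$ by (6). The optimality conditions then show that, with probability tending to one, the fit at $\rho_1$ is diagonal with entries $1/(\bar S_{jj}+\log p/\sqrt n)$. Its loss is $O_p(p\log^2p)$. In both scenarios, $\min_\rho L(\widehat\Theta_\rho)\le p^2$ with probability tending to one.

Finally, the event $\{n\|\check\Theta_0-I\|_F^2\le5Bp^2\}$ has the same probability in both scenarios. We now ignore events of vanishing probability. In scenario I, the inequality $L(\check\Theta)\le Bp^2$ implies this event, by (15). In scenario II it excludes this event, by (14) and (15), because $(\sqrt k-1)/2>2\sqrt{5B}$. The two probabilities that $L(\check\Theta)>B\min_\rho L(\widehat\Theta_\rho)$ therefore sum to at least $1-o(1)$. Each is an average over covariance matrices in the stated class, and the result follows. □

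For every fixed $N\ge2$, Theorem 2(b) applies to this same class, with $\kappa=2k$ and $d$ as in (12). Indeed, $\Theta^\star_0$ is the inverse of $E\bar S$, whose eigenvalues lie in $[1/k,k]$. Moreover $E\|\bar S-E\bar S\|_F^2\le Cp^2/n$, so the fit at $\rho=0$ has loss $O_p(p^2)=o_p(\varepsilon^2d)$. On this class, signed validation attains a loss ratio tending to one from two replicates, whereas no method can guarantee the ratio $B$ from one.

The same calculations show why it is not enough to leave out a replicate. Let $1<\alpha<N/(N-1)$, and take independent time points with unit variances and all covariances between genes equal to $\sqrt{\alpha/n}$. To first order, the diagonal fit has loss $\alpha p^2/4$. The unpenalized fit has loss $p^2/4$ when it uses all replicates, and $Np^2/\{4(N-1)\}$ when it uses $N-1$. Leaving out one replicate reverses the ranking of the two fits.

## 5 Conclusions

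In this paper, we have determined how many replicates are needed to tune an fGGM efficiently when the data are centred Gaussian with bounded spectrum and otherwise unknown dependence. One replicate is not enough. Two are enough under the conditions of Theorem 2, provided that the criterion uses the difference between them as well as their pooled covariance. The proposed criterion needs one additional fit for each value of the tuning parameter.

Some restrictions remain. When the number of genes exceeds $NT$, we compare only with admissible fits, and we have not shown that the best fit on the grid is always admissible. Assumption (1) excludes long memory. The results concern Kullback–Leibler loss rather than exact recovery of the graph. Finally, the logarithmic factors are large and have not been optimized, so the bounds are not numerically informative for small experiments.

## Appendix

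### A uniform bound for the gradients of the score

Fix weights with $|a_i|\le5$ and write $\xi=\xi^a$. With gradients taken in $z$, define the positive semidefinite matrix $\Gamma$ by $\Gamma_{mm'}=\frac12\langle\nabla\xi_m,\nabla\xi_{m'}\rangle$. Then $x^\top\Gamma x=\|A(x)z\|^2$ and $E\Gamma=\sigma_a^2V$. For a locally Lipschitz function $h$ whose gradient grows at most polynomially, Gaussian integration by parts gives
$$
E\{\xi_mh(z)\}=\tfrac12E\langle\nabla\xi_m,\nabla h\rangle. \tag{16}
$$
Let $\mathcal X$ be the set of vectors with $\|x\|\le1$ and degree at most $D=4d$, and let
$$
W=\sup_{x\in\mathcal X}|x^\top(\Gamma-\sigma_a^2V)x|.
$$

**Lemma 3.** *There is a constant $C_0$, depending only on $\kappa$ and $H$, such that $\Pr(W>C_0\eta u)\le e^{-3\Lambda u}$ for all $u\ge1$.*

*Proof.* We use Theorem 3.1 of Krahmer et al. (2014), together with their inequality (2.1). Let a set of matrices have Frobenius radius $d_F$, operator radius $d_2$ and operator norm covering numbers $\mathcal N(r)$, and put $\mathcal I=\int_0^{d_2}\sqrt{\log\mathcal N(r)}\,dr$. Their result states that the supremum of $|\|Az\|^2-E\|Az\|^2|$ over the set exceeds $C\{\mathcal I(\mathcal I+d_F)+d_Fd_2\}+t$ with probability at most
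$$
2\exp\Big[-c\min\Big\{\frac{t^2}{d_2^2(\mathcal I+d_F)^2},\frac t{d_2^2}\Big\}\Big].
$$
For the set $A(\mathcal X)$ we have $d_F\le C$ and $d_2\le C/\sqrt n$. Since $\eta\le1$ and $n\eta^2\ge\Lambda$, it is enough to show that $\mathcal I\le C\eta$. We do this by Maurey's sampling method, as in Rudelson and Vershynin (2008).

Fix $x\in\mathcal X$ and an integer $1\le j\le M$, and put $\omega=(jD)^{-1/2}$. If $y$ is supported in the support of $x$ and $\|y\|_\infty\le\omega$, then a bound on the row sums gives
$$
\|U(y)\|\le\sqrt{D/(jT)}. \tag{17}
$$
Set to zero the coordinates with $|x_m|\le\omega$. Independently replace each remaining coordinate by $x_m/q_m$ with probability $q_m=\min(1,jx_m^2)$, and by zero otherwise. The expected number of retained coordinates is at most $j$. Each replacement error has mean zero, variance at most $1/j$ and absolute value at most $\sqrt{D/j}$.

Row sums also show that $\|T_m\|\le2$ and $\|\sum_{m:x_m\ne0}T_m^2\|\le2D$. The replacement error in $U$ is thus a sum of independent centred matrices of norm at most $2\sqrt{D/(jT)}$, with matrix variance at most $2D/(jT)$. By the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), its expected norm is at most $C\Lambda\sqrt{D/(jT)}$. By Markov's inequality, some realization retains at most $3j$ coordinates and has an error of this order.

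The coordinates of this realization are at most $\sqrt D$ in absolute value. We round them towards zero to multiples of $\omega$. By (17), the rounding and the initial truncation add errors of the same order. The result is one of at most $\{M(2D\sqrt j+1)\}^{3j}$ vectors. With $r_1=C\Lambda\sqrt{d/n}\ge d_2$, we have shown that
$$
\log\mathcal N(r_1/\sqrt j)\le Cj\Lambda\qquad(1\le j\le M).
$$
For $r\le r_1/\sqrt M$, the volume bound gives $\log\mathcal N(r)\le M\log(3r_1/r)$. Integrating the two bounds yields $\mathcal I\le C\Lambda^{3/2}r_1\le C\eta$. □

Integrating the tail in Lemma 3 gives
$$
E(W-C_0\eta)_+\le C_0\eta e^{-3\Lambda}\le C\min(\eta^2,\eta/M),\qquad(EW^q)^{1/q}\le C\quad(1\le q\le10\Lambda). \tag{18}
$$
A vector with two non-zero coordinates has degree at most $4\le D$. By polarization, every entry of $\Gamma-\sigma_a^2V$ is therefore at most $W$ in absolute value.

### Proof of Lemma 1

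We use the interpolation proof of the Sudakov–Fernique inequality (Chatterjee, 2005), in the form developed for functions of Gaussian variables by Nourdin et al. (2014). We may assume that $|\mathcal C|\ge2$. For $\lambda>0$, let
$$
F_\lambda(y)=\lambda^{-1}\log\sum_{x\in\mathcal C}\exp[\lambda\{\langle y,x-x^\circ\rangle-f(x)\}].
$$
Then $0\le F_\lambda-F\le\lambda^{-1}\log|\mathcal C|$. For some probability weights $\pi_x$ depending on $y$,
$$
\nabla^2F_\lambda(y)=\frac\lambda2\sum_{x,x'}\pi_x\pi_{x'}(x-x')(x-x')^\top .
$$
Take $\gamma$ independent of $z$. For $\sigma\ge0$, put $y_t=\sqrt t\,\xi+\sqrt{1-t}\,\sigma\gamma$. By (16) and integration by parts in $\gamma$,
$$
\frac{d}{dt}EF_\lambda(y_t)=\frac12E\operatorname{tr}\{\nabla^2F_\lambda(y_t)(\Gamma-\sigma^2V)\}.
$$
Let $\sigma_\pm^2=(\sigma_a^2\pm\kappa^2C_0\eta)_+$. Each difference $e=x-x'$ has degree at most $2d$, and $V\succeq\kappa^{-2}I$. Hence both $e^\top(\Gamma-\sigma_+^2V)e$ and $e^\top(\sigma_-^2V-\Gamma)e$ are at most $r^2(W-C_0\eta)_+$. When $\sigma_-=0$, the second bound holds because $\Gamma\succeq0$.

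Integrating over $t$ and using (18), we obtain
$$
EF(\sigma_-\gamma)-e_\lambda\le EF(\xi)\le EF(\sigma_+\gamma)+e_\lambda,\qquad e_\lambda=\lambda^{-1}\log|\mathcal C|+C\lambda r^2\eta^2 .
$$
The best $\lambda$ gives $e_\lambda\le Cr\eta\sqrt{\log|\mathcal C|}$. Since $\sigma_a\ge1$, we have $|\sigma_\pm-\sigma_a|\le C\eta$. Also $E\max_x|\langle\gamma,x-x^\circ\rangle|\le Cr\sqrt{\log|\mathcal C|}$. It follows that
$$
|EF(\xi)-EF(\sigma_a\gamma)|\le Cr\eta\sqrt{\log|\mathcal C|}.
$$

It remains to bound the fluctuation of $h(z)=F(\xi)$. Almost everywhere,
$$
\|\nabla h\|^2\le2\max_{x\in\mathcal C}(x-x^\circ)^\top\Gamma(x-x^\circ)\le Cr^2(1+W).
$$
The Maurey–Pisier inequality (Pisier, 1986) gives $(E|h-Eh|^q)^{1/q}\le C\sqrt q\,(E\|\nabla h\|^q)^{1/q}$ for $q\ge2$. For $q=10\Lambda$, the right-hand side is at most $Cr\sqrt\Lambda$ by (18). Markov's inequality completes the proof. □

### Proof of Lemma 2

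The argument adapts the degrees-of-freedom identity for the lasso (Zou et al., 2007). Bellec and Zhang (2021) used Stein's formula to study the size of the selected model in regression.

We may assume that $\Lambda\delta^2$ is smaller than a suitable constant, since otherwise the claim is trivial. Write $\bar\beta=\bar\beta^a_\rho$, let $\mathcal S$ be its support, and put
$$
s=|\mathcal S|,\qquad\Delta=\|\bar\beta-\beta^\dagger\|,\qquad\mu=E\Delta^2 .
$$
By (18) and $s\le M$,
$$
E(sW)\le C\eta(Es+1). \tag{19}
$$

By strong convexity, $\bar\beta$ is a Lipschitz function of $\xi$, and hence a locally Lipschitz function of $z$. At almost every $z$ it is differentiable and $\nabla\bar\beta_m=0$ for all $m\notin\mathcal S$. For $m\in\mathcal S$, the stationarity equation holds with a constant sign in a neighbourhood of $z$. Differentiating it gives
$$
\frac{\partial\bar\beta_{\mathcal S}}{\partial z}=Q^{-1}\frac{\partial\xi_{\mathcal S}}{\partial z},\qquad Q=\{\nabla^2\bar b(\bar\beta)\}_{\mathcal S\mathcal S}. \tag{20}
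$$
We have $\Gamma\succeq0$, $Q\preceq2\kappa^2I$ and $\Gamma_{mm}\ge\kappa^{-2}-W$. By (16), (19) and (20),
$$
E\langle\xi,\bar\beta\rangle=E\operatorname{tr}(Q^{-1}\Gamma_{\mathcal S\mathcal S})\ge\frac{E\{s(\kappa^{-2}-W)\}}{2\kappa^2}\ge cEs-C .
$$

For an upper bound, let $\bar\beta'$ be an independent copy of $\bar\beta$, with $s'$ non-zero coordinates. Since $E\xi=0$,
$$
E\langle\xi,\bar\beta\rangle=E\langle\xi,\bar\beta-\bar\beta'\rangle\le\big[E\{\|\xi\|_\infty^2(s+s')\}\big]^{1/2}(2\mu)^{1/2}\le C\{\Lambda(Es+1)\mu\}^{1/2}.
$$
The last step uses (6) and $s,s'\le M$. Combining the two bounds gives
$$
Es\le C(\Lambda\mu+1). \tag{21}
$$

By (20), almost everywhere $\|\nabla\Delta\|^2=2x^\top\Gamma x$ for some $x$ supported in $\mathcal S$ with $\|x\|\le2\kappa^2$. The entrywise bound on $\Gamma-\sigma_a^2V$ gives $\|\nabla\Delta\|^2\le C(1+sW)$. The Gaussian Poincaré inequality, (19) and (21) now yield
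$$
\operatorname{Var}\Delta\le C(1+\eta\Lambda\mu).
$$

If $\mu\le\sqrt p$, then (21) and Markov's inequality give $\Pr(s\ge p)\le C\Lambda/\sqrt p\le C\Lambda\delta^2$.

If $\mu>\sqrt p$, then $\operatorname{Var}\Delta\le C\Lambda\delta^2\mu$, and Chebyshev's inequality gives $\Pr(\Delta^2<\mu/4)\le C\Lambda\delta^2$. By (21), we also have $\Pr(s>t\Lambda\mu/4)\le C/t$. The lemma follows in both cases. □

## References

Arlot, S. (2009): "Model selection by resampling penalization," *Electron. J. Stat.*, 3, 557–624.

Bellec, P. C. and C.-H. Zhang (2021): "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 49, 1864–1903.

Chatterjee, S. (2005): "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424.

Devanarayan, V. and L. A. Stefanski (2002): "Empirical simulation extrapolation for measurement error models with replicate measurements," *Statist. Probab. Lett.*, 59, 219–225.

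Dharamshi, A., A. Neufeld, L. L. Gao, J. Bien, and D. Witten (2024): "Decomposing Gaussians with unknown covariance," arXiv:2409.11497.

Efron, B. (2009): "Are a set of microarrays independent of each other?" *Ann. Appl. Statist.*, 3, 922–942.

Foygel, R. and M. Drton (2010): "Extended Bayesian information criteria for Gaussian graphical models," in *Advances in Neural Information Processing Systems 23*, 604–612.

Krahmer, F., S. Mendelson, and H. Rauhut (2014): "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 67, 1877–1904.

Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2025): "Data fission: splitting a single data point," *J. Amer. Statist. Assoc.*, 120, 135–146.

Liu, W. and X. Luo (2015): "Fast and adaptive sparse precision matrix estimation in high dimensions," *J. Multivariate Anal.*, 135, 153–162.

Lyu, Z., M. Kolar, and B. Aragam (2026): "Fast and consistent structure learning in graphical models via approximate cross-validation," arXiv:2611.30822.

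Nourdin, I., G. Peccati, and F. G. Viens (2014): "Comparison inequalities on Wiener space," *Stochastic Process. Appl.*, 124, 1566–1581.

Oliveira, N. L., J. Lei, and R. J. Tibshirani (2024): "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," *Electron. J. Stat.*, 18.

Perry, R., S. Panigrahi, and D. Witten (2026): "Post-selection inference for penalized M-estimators via score thinning," arXiv:2601.13514.

Pisier, G. (1986): "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 167–241.

Rasines, D. G. and G. A. Young (2023): "Splitting strategies for post-selection inference," *Biometrika*, 110, 597–614.

Rudelson, M. and R. Vershynin (2008): "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 61, 1025–1045.

Shao, J. (1997): "An asymptotic theory for linear model selection," *Statistica Sinica*, 7, 221–264.

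Shu, H. and B. Nan (2019): "Estimation of large covariance and precision matrices from temporally dependent observations," *Ann. Statist.*, 47, 1321–1350.

Tropp, J. A. (2015): "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 8, 1–230.

Vinciotti, V., L. Augugliaro, A. Abbruzzo, and E. C. Wit (2016): "Model selection for factorial Gaussian graphical models with an application to dynamic regulatory networks," *Stat. Appl. Genet. Mol. Biol.*, 15, 193–212.

Vujačić, I., A. Abbruzzo, and E. Wit (2015): "A computationally fast alternative to cross-validation in penalized Gaussian graphical models," *J. Stat. Comput. Simul.*, 85, 3628–3640.

Wit, E. and A. Abbruzzo (2015): "Factorial graphical models for dynamic networks," *Network Science*, 3, 37–57.

Zou, H., T. Hastie, and R. Tibshirani (2007): "On the 'degrees of freedom' of the lasso," *Ann. Statist.*, 35, 2173–2192.
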